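# A Multiplier Rule for Lipschitz Problems and the Schur Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier rules stated through derivatives of scalarized maps can fail when the constraint takes values in an infinite-dimensional space. We determine all closed convex constraint cones $K$, in an arbitrary Banach space $Z$, for which the Kuhn–Tucker rule with Clarke's subdifferential holds at every calm minimizer of every locally Lipschitz problem with finitely many criteria. Let $Z_0$ be the closed span of $K$. For decision spaces of finite dimension at least two, the rule holds if and only if the dual cone of $K$ in $Z_0^*$ is locally norm compact and $Z/Z_0$ has the Schur property. For infinite-dimensional decision spaces, the Schur property must be replaced by finite-dimensionality. In particular, Lipschitz equations in finitely many variables always have multipliers at calm minimizers exactly when the image space is a Schur space, such as $\ell^1$. We also prove an asymptotic rule for cones with a one-sided Schur property, and show that this property is necessary once two constraints are allowed.

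*Keywords:* Multiplier rules, Lipschitz maps, scalarization, calmness, Schur property, Clarke subdifferential, weak minimizers

## 1. Introduction

Let $X$ and $Z$ be real Banach spaces, let $S\subset X$ be closed, and let $K\subset Z$ be a closed convex cone with dual cone
$$K^+=\{\mu\in Z^*:\mu(k)\ge0\text{ for every }k\in K\}.$$
The cone $K$ need not be pointed or have interior points, so equality constraints ($K=\{0\}$) are included. The space $\mathbb R^m$ is ordered by a closed convex pointed cone $C$ with $\operatorname{int}C\ne\emptyset$. We study the problem
$$(P)\qquad\text{minimize }f(x)\text{ such that }g(x)\in-K,\quad x\in S,$$
where $f:X\to\mathbb R^m$ and $g:X\to Z$ are Lipschitz near the point under consideration. They need only be defined near that point. A point $\bar x$ of the feasible set $S_P$ is a local weak minimizer if $f(x)-f(\bar x)\notin-\operatorname{int}C$ for all $x\in S_P$ near $\bar x$.

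We consider two forms of the Kuhn–Tucker rule:

(a) There exist $\lambda\in C^+\setminus\{0\}$ and $\mu\in K^+$ such that
$$(\lambda\circ f)^\circ(\bar x;u)+(\mu\circ g)^\circ(\bar x;u)\ge0\ \text{ for all }u\in T(S,\bar x),\qquad\mu(g(\bar x))=0.\tag{1}$$

(b) There exist $\lambda\in C^+\setminus\{0\}$ and $\mu\in K^+$ such that
$$0\in\partial(\lambda\circ f+\mu\circ g)(\bar x)+N(S,\bar x),\qquad\mu(g(\bar x))=0.\tag{2}$$

Derivatives, subdifferentials, tangent cones and normal cones are those of Clarke [5], and (b) implies (a). Both rules involve derivatives of scalar functions only. Our constraint qualification is calmness, that is, exactness of the distance penalty (Definition 2.1). It follows from a local error bound, and for finite-dimensional $Z$ it yields (b) by the calculus of [5].

In infinite dimensions, penalization gives a bounded sequence of approximate multipliers whose weak* cluster points need not be multipliers. The established remedy is a compactness condition on the difference quotients of $g$. This leads to the compactly Lipschitzian maps of Thibault [18] and their variants [6, 7, 10, 15]. A hypothesis of this type is still used in the recent scalarized rule of Mao and Ye [14, Theorem 3.8]. For more general data, there are fuzzy conditions and conditions involving coderivatives [16, 20].

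Khan and Sama [13], continuing [8], looked instead for a condition on the cone. Working with stable maps and contingent epiderivatives, they showed that the scalarized rule can fail for a solid cone in Hilbert space. They proposed to require that $K$ have nonempty weak interior, and proved that this makes $K^+$ finite-dimensional. Their work suggests the following question: for which cones does a scalarized rule hold with no compactness or differentiability assumption on the maps?

We answer this question for Lipschitz data and rules (a) and (b). Put
$$Z_0=\overline{K-K},\qquad K_0^+=\{\nu\in Z_0^*:\nu\ge0\text{ on }K\},$$
and consider the condition

**(H)** Bounded subsets of $K_0^+$ are relatively compact in the norm of $Z_0^*$.

Recall that a Banach space has the Schur property if its weakly null sequences are norm null. Theorem 4.1 shows that the rules hold at all calm minimizers of all Lipschitz problems exactly in the following cases:

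- for $2\le\dim X<\infty$, when (H) holds and $Z/Z_0$ has the Schur property;
- for $\dim X=\infty$, when (H) holds and $Z/Z_0$ is finite-dimensional.

Thus, with finitely many variables, the inequality part of a constraint needs compactness, whereas the equality part needs only the Schur property. Calm problems with a Lipschitz equation in $\ell^1$ always have multipliers, although $K^+=\ell^\infty$ is not locally compact and $g$ need not be compactly Lipschitzian. The same statement is false in $\ell^2$, $L^1[0,1]$ and $C[0,1]$. The Schur property is known to govern the coincidence of certain notions of differentiability [1, 2]. We are not aware of an earlier characterization of it by multiplier rules.

Section 2 fixes the terminology. Section 3 reduces $(P)$ to a sequence of linear relations and shows how to replace a sequence of multipliers by a single one. Section 4 proves the characterization, and Section 5 treats an asymptotic rule.

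## 2. Preliminaries

For a real function $\varphi$ that is Lipschitz near $\bar x$, we write
$$\varphi^\circ(\bar x;u)=\limsup_{y\to\bar x,\ t\downarrow0}\frac{\varphi(y+tu)-\varphi(y)}{t},\qquad\partial\varphi(\bar x)=\{x^*\in X^*:x^*\le\varphi^\circ(\bar x;\cdot)\}.$$
The function $\varphi^\circ(\bar x;\cdot)$ is continuous and sublinear, and $\partial(\varphi_1+\varphi_2)\subset\partial\varphi_1+\partial\varphi_2$. If $d_S$ denotes the distance to $S$, then $N(S,\bar x)$ is the weak* closed cone generated by $\partial d_S(\bar x)$, and $T(S,\bar x)$ is its polar [5, Chapter 2].

We measure violation of the constraint by
$$\rho(z)=\operatorname{dist}(z,-K)=\max\{\mu(z):\mu\in K^+,\ \|\mu\|\le1\}.\tag{3}$$
The subgradients of $\rho$ at $z$ are the functionals attaining this maximum. Fix $\bar c\in\operatorname{int}C$, with $\bar c=1$ when $C=\mathbb R_+$, and put
$$\Lambda=\{\lambda\in C^+:\lambda(\bar c)=1\},\qquad\sigma_C(y)=\max_{\lambda\in\Lambda}\lambda(y).$$
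The set $\Lambda$ is compact and convex, and $\sigma_C(y)<0$ exactly when $y\in-\operatorname{int}C$.

**Definition 2.1.** A point $\bar x\in S_P$ is a *calm minimizer* with constant $L>0$ if
$$\sigma_C(f(x)-f(\bar x))+L\rho(g(x))\ge0\quad\text{for all }x\in S\text{ near }\bar x.\tag{4}$$

See [4] for the relation with calmness under perturbations of the constraint. Every calm minimizer is a local weak minimizer. Conversely, by exact penalization [5, Proposition 2.4.3], a local weak minimizer is calm if the error bound
$$\operatorname{dist}(x,S_P)\le\kappa\rho(g(x))\quad\text{for all }x\in S\text{ near }\bar x\tag{5}$$
holds for some $\kappa>0$.

**Definition 2.2.** We call $K$ a *Schur cone* if $\rho(z_n)\to0$ for every bounded sequence $(z_n)$ such that $\limsup_n\mu(z_n)\le0$ for all $\mu\in K^+$. Given $c\ge1$, we call $K$ a *$c$-Schur cone* if every bounded sequence satisfies
$$\limsup_n\rho(z_n)\le c\,\sup\Big\{\limsup_n\mu(z_n):\mu\in K^+,\ \|\mu\|\le1\Big\}.\tag{6}$$

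A closed subspace $V$ is a Schur cone exactly when $Z/V$ has the Schur property. The cone $\{0\}$ is a $c$-Schur cone exactly when $Z$ has the $c$-Schur property of Kalenda and Spurný [11, Proposition 5.1]. The space $\ell^1$ has the $1$-Schur property, and there are Schur spaces that have the $c$-Schur property for no $c$ [12, Theorem 1.3 and Example 1.4].

**Remark 2.3.** Contingent epiderivatives cannot replace Clarke derivatives in (1), even for $Z=\mathbb R$. Take $S=C=K=\mathbb R_+$, $f(x)=x\sin\ln x$ with $f(0)=0$, and $g=-f$. Then $0$ is a calm minimizer. The contingent cone to the epigraph of $(f,g)$ at the origin is the convex cone
$$\{(u,v,w):u\ge0,\ v\ge-u,\ w\ge-u,\ v+w\ge0\}.$$
Yet the epiderivatives of $\lambda f$ and $\mu g$ in the direction $1$ are $-\lambda$ and $-\mu$. Hence [13, Theorem 4.2] does not hold as printed. We make no use of it.

## 3. Linearization of the Problem

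Let $\bar x$ be a calm minimizer with constant $L$. By exact penalization, there is $M>0$ such that
$$\sigma_C(f(x)-f(\bar x))+L\rho(g(x))+Md_S(x)\ge0\quad\text{for all }x\in X\text{ near }\bar x.\tag{7}$$
Put $\mathcal L_{\lambda,\mu}=\lambda\circ f+\mu\circ g+Md_S$. Then
$$\partial\mathcal L_{\lambda,\mu}(\bar x)\subset\partial(\lambda\circ f+\mu\circ g)(\bar x)+N(S,\bar x).\tag{8}$$
Since $g$ may be nowhere differentiable, we linearize by smoothing, as in Warga's theory of derivate containers [19].

**Theorem 3.1.** *For every finite-dimensional subspace $E\subset X$, there exist $\lambda\in\Lambda$, $a\in E^*$, a bounded sequence of linear maps $T_n:E\to Z$, and $\mu_n\in K^+$ with $\|\mu_n\|\le L$, such that*
$$\mu_n\circ T_n\to-a,\qquad\mu_n(g(\bar x))\to0,\tag{9}$$
$$a(u)+\limsup_n\mu(T_nu)\le\mathcal L_{\lambda,\mu}^\circ(\bar x;u)\quad\text{for all }\mu\in Z^*,\ u\in E.\tag{10}$$

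*Proof.* Give $E$ a Euclidean norm $|\cdot|$, and let $\chi$ be a smooth probability density supported in its unit ball. For a map $F$ that is Lipschitz near $\bar x$, put
$$F_n(v)=\int_EF(\bar x+v-w/n)\,\chi(w)\,dw.$$
For small $r>0$ and large $n$, these maps are $C^1$ near the ball $|v|\le r$. On that ball their derivatives are uniformly bounded, and $F_n\to F(\bar x+\cdot)$ uniformly.

Let $v_n$ minimize
$$\sigma_C(f_n(v)-f(\bar x))+L\rho(g_n(v))+M(d_S)_n(v)+|v|^2$$
on the ball. By (7), the uniform limit of these functions is at least $|v|^2$ and vanishes at $0$. Hence $v_n\to0$.

Put $T_n=g_n'(v_n)$. For large $n$, Fermat's rule and the chain rule [5, Theorem 2.3.10] give $\lambda_n\in\Lambda$ and $\mu_n\in L\,\partial\rho(g_n(v_n))$ with
$$\lambda_n\circ f_n'(v_n)+M(d_S)_n'(v_n)+\mu_n\circ T_n+2\langle v_n,\cdot\rangle=0.$$
Passing to a subsequence, we may assume that $\lambda_n\to\lambda$ and $\lambda\circ f_n'(v_n)+M(d_S)_n'(v_n)\to a$. This gives the first limit in (9). The second follows from $g_n(v_n)\to g(\bar x)$ and $\mu_n(g_n(v_n))=L\rho(g_n(v_n))\to0$.

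Finally, fix $\mu\in Z^*$ and $u\in E$. Then
$$(\mathcal L_{\lambda,\mu})_n'(v_n)u=a(u)+\mu(T_nu)+o(1).$$
The left side is the limit, as $t\downarrow0$, of averages of $t^{-1}[\mathcal L_{\lambda,\mu}(y+tu)-\mathcal L_{\lambda,\mu}(y)]$ over points with $|y-\bar x|\le|v_n|+1/n$. Taking the upper limit gives (10). ∎

In view of (10), it is enough to find one functional $\mu$ that acts on a subsequence of $(T_n)$ as the functionals $\mu_n$ do. It need not be a cluster point of $(\mu_n)$.

**Theorem 3.2.** *Let $K$ be a Schur cone, $E$ a finite-dimensional normed space, and $T_n:E\to Z$ a bounded sequence of linear maps. Suppose that $\mu_n\in K^+$, $\|\mu_n\|\le L$ and $\mu_n\circ T_n\to\xi$. Let $\varepsilon>0$.*

*(i) There is $\mu\in K^+$ such that a subsequence of $(\mu\circ T_n)$ converges to a point within distance $\varepsilon$ of $\xi$.*

*(ii) If $K$ is a linear subspace, the limit can be taken equal to $\xi$.*

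*If $K$ is a $c$-Schur cone, one can require $\|\mu\|\le cL$ in (i) and $\|\mu\|\le(1+\varepsilon)cL$ in (ii).*

*Proof.* Let $Q=K^+$ or, in the $c$-Schur case, $Q=\{\mu\in K^+:\|\mu\|\le cL\}$. For an infinite set $I\subset\mathbb N$, define
$$\Gamma_I=\Big\{\lim_{n\in I}\mu\circ T_n:\ \mu\in Q\text{ and the limit exists}\Big\}\subset E^*.$$
This set is convex and contains $0$. Moreover, $\Gamma_I\subset\Gamma_J$ whenever $J\setminus I$ is finite.

Let $(U_j)_{j\ge1}$ be a base of open sets of $E^*$, and put $I_0=\mathbb N$. If some infinite $J\subset I_{j-1}$ satisfies $\Gamma_J\cap U_j\ne\emptyset$, let $I_j$ be such a set. Otherwise let $I_j=I_{j-1}$. Choose an infinite set $I$ with $I\setminus I_j$ finite for all $j$.

Suppose that $J\subset I$ is infinite and $\Gamma_J$ meets $U_j$. Then $\Gamma_{J\cap I_{j-1}}$ meets $U_j$, hence so does $\Gamma_{I_j}$, and hence so does $\Gamma_I$. Therefore
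$$\Gamma_J\subset\overline{\Gamma_I}\quad\text{for every infinite }J\subset I.\tag{11}$$

We claim that $\xi\in\overline{\Gamma_I}$. Otherwise there is $u\in E$ with
$$\xi(u)>\gamma:=\sup\{\eta(u):\eta\in\Gamma_I\}\ge0.$$
If $Q=K^+$, then $\Gamma_I$ is a cone and $\gamma=0$. Given $\mu\in Q$, choose an infinite $J\subset I$ along which $\mu\circ T_n$ converges and $\mu(T_nu)$ tends to its upper limit over $I$. By (11),
$$\limsup_{n\in I}\mu(T_nu)\le\gamma.$$
In both cases, Definition 2.2 now gives $\limsup_{n\in I}\rho(T_nu)\le\gamma/L$. By (3),
$$\xi(u)=\lim_n\mu_n(T_nu)\le L\limsup_{n\in I}\rho(T_nu)\le\gamma,$$
a contradiction. This proves (i).

Now let $K$ be a subspace. If $Q=K^+$, then $\Gamma_I$ is a linear subspace of the finite-dimensional space $E^*$, so it is closed. In the $c$-Schur case, $\Gamma_I$ is convex and symmetric. Thus $0$ lies in its relative interior, and $\overline{\Gamma_I}\subset(1+\varepsilon)\Gamma_I$. This proves (ii). ∎

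**Example 3.3.** The positive cone of $\ell^1$ is a $1$-Schur cone. Indeed, with $\mathbf 1=(1,1,\dots)\in\ell^\infty$, we have $\rho(z)=\frac12(\|z\|+\mathbf 1(z))$. Given a bounded sequence, pass to a subsequence along which $\rho(z_n)$ tends to its upper limit and $\|z_n\|$ converges. For $\varepsilon>0$, the $1$-Schur property gives $\nu$ with $\|\nu\|\le1$ and $\limsup\nu(z_n)\ge\lim\|z_n\|-\varepsilon$. Then $\mu=\frac12(\nu+\mathbf 1)$ is positive, $\|\mu\|\le1$, and $\limsup\mu(z_n)\ge\lim\rho(z_n)-\varepsilon$.

The cone $\{(t,y)\in\mathbb R\times\ell^1:t\ge\|y\|\}$ is also a Schur cone. To see this, pass to subsequences along which $t_n$ converges, test with the functionals $(1,\nu)$, $\|\nu\|\le1$, and apply the $1$-Schur property. Its Hilbert space analogue, used in [13, Example 4.3], is not a Schur cone, as the sequence $(-1,2e_n)$ shows.

## 4. A Multiplier Rule for Lipschitz Data

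For fixed $X$, $Z$ and $K$, consider the following statements.

(i) Rule (b) holds at every calm minimizer of every problem $(P)$ with locally Lipschitz data.

(ii) Rule (a) holds at every calm minimizer of every such problem with $m=1$, $C=\mathbb R_+$, $S=X$ and $f$ linear.

(iii) Condition (H) holds. In addition, $Z/Z_0$ has the Schur property if $\dim X<\infty$, and is finite-dimensional if $\dim X=\infty$.

**Theorem 4.1.** *For every $X$, we have (iii) ⇒ (i) ⇒ (ii). If $\dim X\ge2$, the three statements are equivalent. If $2\le\dim X<\infty$, they remain equivalent when (ii) is required only at minimizers satisfying the error bound (5).*

The implication (i) ⇒ (ii) is immediate.

*Proof of (iii) ⇒ (i).* Let $(\mu_n)$ be a bounded sequence in $K^+$. By (H), after passing to a subsequence, the restrictions $\mu_n|_{Z_0}$ converge in norm. Let $\nu\in Z^*$ extend their limit, so that $\nu\in K^+$. Extending $(\mu_n-\nu)|_{Z_0}$ with the same norm, we obtain
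$$\mu_n=\nu+\eta_n+\zeta_n,\qquad\eta_n\in Z_0^\perp,\qquad\|\zeta_n\|\to0,\tag{12}$$
where $(\eta_n)$ is bounded.

Suppose that $\dim X<\infty$. Apply Theorem 3.1 with $E=X$, and decompose its multipliers as in (12). We may assume that $\nu\circ T_n\to b$. Then $\eta_n\circ T_n\to-a-b$.

The subspace $Z_0$ is a Schur cone with dual cone $Z_0^\perp$. Theorem 3.2(ii) therefore gives $\eta\in Z_0^\perp$ with $\eta\circ T_n\to-a-b$ along a subsequence. Put $\mu=\nu+\eta\in K^+$. Since $g(\bar x)\in Z_0$,
$$\mu(g(\bar x))=\nu(g(\bar x))=\lim_n\mu_n(g(\bar x))=0.$$
Furthermore, $\mu\circ T_n\to-a$ along a subsequence. Hence (10) gives $0\in\partial\mathcal L_{\lambda,\mu}(\bar x)$, and (8) gives (2).

Suppose now that $\dim X=\infty$. Then $Z_0^\perp$ is finite-dimensional, and (12) shows that $Q=\{\mu\in K^+:\|\mu\|\le L\}$ is norm compact. For a finite-dimensional subspace $E$, let
$$\mathcal M_E=\{(\lambda,\mu)\in\Lambda\times Q:\mu(g(\bar x))=0,\ \mathcal L^\circ_{\lambda,\mu}(\bar x;u)\ge0\text{ for all }u\in E\}.$$
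This set is closed, because $\mathcal L^\circ_{\lambda,\mu}(\bar x;u)$ is Lipschitz in $(\lambda,\mu)$. It is nonempty, as one sees by taking a norm cluster point of the multipliers in Theorem 3.1. Since $\mathcal M_{E+E'}\subset\mathcal M_E\cap\mathcal M_{E'}$, compactness gives a pair belonging to every $\mathcal M_E$. By (8), this pair satisfies (2). ∎

The converse needs three auxiliary results. The first is a Lipschitz counterpart of the construction in [13, Example 4.3]. Put
$$\tau(x)=\ln\ln(1/|x|),\qquad r_n=\exp(-\exp n),$$
so that $\tau(r_n)=n$. For a bounded Lipschitz map $w:[1,\infty)\to Z$, define on $[-r_1,r_1]$
$$h_w(x)=x\,w(\tau(x))\ \ (x\ne0),\qquad h_w(0)=0,\qquad h_w^+(x)=h_w(\max\{x,0\}).$$

**Lemma 4.2.** *The maps $h_w$ and $h_w^+$ are Lipschitz. For every $\mu\in Z^*$,*
$$(\mu\circ h_w)^\circ(0;1)\le\limsup_{t\to\infty}\mu(w(t)),\qquad(\mu\circ h_w^+)^\circ(0;1)\le\max\Big\{0,\limsup_{t\to\infty}\mu(w(t))\Big\}.$$

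*Proof.* The function $\mu\circ h_w$ is continuous, and locally Lipschitz away from $0$. Almost everywhere,
$$(\mu\circ h_w)'(x)=(\mu\circ w)(\tau(x))-\frac{(\mu\circ w)'(\tau(x))}{\ln(1/|x|)}.$$
This is bounded in absolute value by $\|\mu\|(\sup\|w\|+\operatorname{Lip}w)$, which proves the Lipschitz property. The last term tends to zero as $x\to0$, and integration gives both estimates. ∎

The *polygonal path* through a bounded sequence $(z_n)$ is defined by $w(n+\theta)=(1-\theta)z_n+\theta z_{n+1}$ for $0\le\theta\le1$. To estimate such paths we use the elementary inequality
$$\max\{1-(R+1)\theta,\ \theta\}\ge\frac1{R+2}\qquad(R\ge0,\ 0\le\theta\le1).\tag{13}$$

**Example 4.3.** Let $X=S=\mathbb R$, $Z=\ell^p$ with $1\le p<\infty$, and $K=\{0\}$. Take $f(x)=-x$ and $g=h_w^+$, where $w$ is the polygonal path through the unit vectors $e_n$. Since $\|w(t)\|\ge1/2$, the origin is a minimizer satisfying (5).

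By Lemma 4.2, a multiplier with $\lambda=1$ must satisfy $\limsup\mu(e_n)\ge1$. For $p>1$ there is none. For $p=1$, the functional $\mu=\mathbf 1$ is a multiplier. Even in this case the difference quotients $g(r_n)/r_n=e_n$ have no convergent subsequence, and the weak* null coordinate functionals satisfy $e_n^*(e_n)=1$. Thus $g$ is neither strictly nor weak* strictly Lipschitzian in the sense of [15, Definition 3.25].

**Proposition 4.4.** *Let $X=X_1\times\mathbb R$, let $A:X_1\to Z$ be bounded and linear, and let $k\in K$. Suppose that bounded sequences $(z_n)\subset Z$ and $(\mu_n)\subset K^+$ satisfy:*

*(α) $\mu_n(z_n)\ge1$, $\mu_n(k)\to0$ and $\|\mu_n\circ A\|\to0$;*

*(β) $\mu(z_n)\to0$ for every $\mu\in K^+$ with $\mu(k)=0$ and $\mu\circ A=0$.*

*Then (ii) fails. If $A=0$, it fails at a minimizer satisfying (5).*

*Proof.* Put $R=\sup_{i,j}|\mu_i(z_j)|$ and $\delta=1/(4R+8)$. Let $\nu$ be a weak* cluster point of $(\mu_n)$. By (α) and (β), $\nu(z_n)\to0$. Hence, for each large $n$, infinitely many $j$ satisfy $|\mu_j(z_n)|<\delta$. Passing to a subsequence, we may assume that
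$$\mu_{n+1}(z_n)\ge-\delta,\qquad\mu_n(k)+\|\mu_n\circ A\|\le\delta r_{n+1}\qquad\text{for all }n.$$
Let $w$ be the polygonal path through $(z_n)$, and define
$$f(v,x)=-x,\qquad g(v,x)=-k+Av+h_w^+(x).$$

Let $\|v\|\le1$ and $r_{n+1}\le x\le r_n$, and write $\tau(x)=n+\theta$. We have
$$\mu_n(w(n+\theta))\ge1-(R+1)\theta,\qquad\mu_{n+1}(w(n+\theta))\ge\theta-\delta.$$
By (13), some $j\in\{n,n+1\}$ satisfies $\mu_j(w(n+\theta))\ge3\delta$. Consequently $\mu_j(g(v,x))\ge2\delta x$, and
$$\rho(g(v,x))\ge\frac{2\delta x}{\sup_n\|\mu_n\|}.$$
Since $f\ge0$ for $x\le0$, the origin is a calm minimizer. If $A=0$, the feasible set is locally $\{x\le0\}$, and the same estimate gives (5).

Suppose that (a) holds, normalized by $\lambda=1$. Complementarity gives $\mu(k)=0$, and the directions $(\pm v,0)$ give $\mu\circ A=0$. By (β), $\mu(w(t))\to0$. Lemma 4.2 then shows that the left side of (1) is at most $-1$ in the direction $(0,1)$, a contradiction. ∎

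The next result treats cones that are solid in $Z_0$. Its proof uses a limiting procedure of Brunel and Sucheston [3] and a perturbation series of the kind used by James [9] and Simons [17].

**Proposition 4.5.** *Suppose that $k$ is an interior point of $K$ relative to $Z_0$, and that (H) fails. Put*
$$B=\{\nu\in K_0^+:\nu(k)=1\},\qquad\sigma(z)=\max_{\nu\in B}\nu(z)\quad(z\in Z_0).$$
*Then there is a bounded Lipschitz map $w:[1,\infty)\to Z_0$ such that*
$$\sigma(w(t))=0\ \text{ for all }t,\qquad\limsup_{t\to\infty}\nu(w(t))<0\ \text{ for every }\nu\in B.\tag{14}$$

*Proof.* The set $B$ is a weak* compact base of $K_0^+$. Put $\beta=\sup_B\|\nu\|$. Since (H) fails, $B$ is not totally bounded. Hence there are $\delta>0$ and $\nu_n\in B$ such that the distance from $\nu_n$ to $\operatorname{span}\{\nu_j:j<n\}$ exceeds $\delta$. By duality, there are $z_n\in Z_0$ with
$$\|z_n\|\le1/\delta,\qquad\nu_n(z_n)=1,\qquad\nu_j(z_n)=0\quad(j<n).$$
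Put $D=2/\delta$ and $\gamma=1/(\beta D+2)$, and let $Y$ be the closed span of $(z_n)$.

For $y\in Y$, $\theta\in[0,1]$ and indices $p<q<p'<q'$, consider
$$\sigma\big(y+(1-\theta)(z_p-z_q)+\theta(z_{p'}-z_{q'})\big).\tag{15}$$
This expression is convex and $\beta$-Lipschitz in $y$, and $2\beta D$-Lipschitz in $\theta$. At $y=0$, testing with $\nu_p$ and $\nu_{p'}$ gives the lower bounds $1-\theta$ and $1-(\beta D+1)(1-\theta)$. By (13), its value at $y=0$ is at least $\gamma$.

Apply Ramsey's theorem for four-element sets, and diagonalize over a countable dense set of pairs $(y,\theta)$. After restricting the indices to an infinite set, (15) converges for these pairs as $p\to\infty$, uniformly in $q,p',q'$. The Lipschitz bounds extend the convergence to all $(y,\theta)$. The limit $\psi(y,\theta)$ is convex in $y$, has the same Lipschitz bounds, and satisfies
$$\psi(0,\theta)\ge\gamma.\tag{16}$$

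We now construct the path. Let $s_j=\gamma/(8\beta D\,j!)$, so that $\sum_{i>j}s_i\le s_j/j$. Put $y_0=0$. Given $y_{j-1}$, choose a finite $(s_j/j)$-net $\Theta_j$ of $[0,1]$. For each $\theta\in\Theta_j$, choose a subgradient $\omega_{j,\theta}\in Y^*$ of $\psi(\cdot,\theta)$ at $y_{j-1}$. Its norm is at most $\beta$.

There are finitely many of these functionals, and $(z_n)$ is bounded. We can therefore choose retained indices $p_j<q_j$, larger than all those used before, such that $d_j=z_{p_j}-z_{q_j}$ satisfies
$$|\omega_{j,\theta}(d_j)|\le1/j\qquad(\theta\in\Theta_j).\tag{17}$$
Put $y_j=y_{j-1}-s_jd_j$. The limit $\bar y=\lim y_j$ satisfies $\beta\|\bar y\|\le\gamma/4$. Let $d(t)$ be the polygonal path through $(d_j)$, and set
$$w(t)=\bar y+d(t)-\sigma(\bar y+d(t))\,k.$$
This map is bounded and Lipschitz, and $\sigma(w(t))=0$.

Suppose that some $\nu\in B$ violates (14). Then $\nu(w(t_i))\to0$ for some $t_i\to\infty$. We may assume that the fractional parts of $t_i$ converge to some $\theta\in[0,1]$. Then $\sigma(y+d(t_i))\to\psi(y,\theta)$ for every $y\in Y$, and hence
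$$\nu(\bar y+d(t_i))\to\psi(\bar y,\theta).\tag{18}$$
Since $\nu\le\sigma$, it follows that, for every $j$,
$$\nu(y_{j-1}-\bar y)\le\psi(y_{j-1},\theta)-\psi(\bar y,\theta).$$
Choose $\theta'\in\Theta_j$ with $|\theta-\theta'|\le s_j/j$, and put $\omega=\omega_{j,\theta'}$. The subgradient inequality gives
$$\omega(\bar y-y_{j-1})\le\psi(\bar y,\theta')-\psi(y_{j-1},\theta').$$
Adding these two inequalities, we obtain
$$(\nu-\omega)(y_{j-1}-\bar y)\le4\beta Ds_j/j.$$
Moreover, $\|y_{j-1}-\bar y-s_jd_j\|\le Ds_j/j$. Therefore $(\nu-\omega)(d_j)\le6\beta D/j$, and (17) gives $\limsup_j\nu(d_j)\le0$.

Thus $\limsup_{t\to\infty}\nu(d(t))\le0$, and (18) yields $\psi(\bar y,\theta)\le\nu(\bar y)\le\gamma/4$. However, (16) yields $\psi(\bar y,\theta)\ge3\gamma/4$. This contradiction proves (14). ∎

*Proof of (ii) ⇒ (iii) in Theorem 4.1.* We show that (ii) fails in each of four cases, which together cover every failure of (iii). In Cases 1–3 the counterexample satisfies (5), which also proves the last assertion of the theorem.

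*Case 1: $K$ has empty interior in $Z_0$.* Given $k'\in K$ and $\varepsilon>0$, separate from $K$ a point of $Z_0\setminus K$ within distance $\varepsilon$ of $k'$, and extend the separating functional. This gives $\mu\in K^+$ with $\|\mu\|=\|\mu|_{Z_0}\|=1$ and $\mu(k')\le\varepsilon$.

Start with $k_0=0$. Given $k_{n-1}$, choose such a functional $\mu_n$ with $\mu_n(k_{n-1})\le1/n$. Since $K-K$ is dense in $Z_0$, there are $a_n,b_n\in K$ such that $z_n=a_n-b_n$ satisfies $\|z_n\|\le2$ and $\mu_n(z_n)\ge1$. Put $k_n=k_{n-1}+t_n(a_n+b_n)$, where $t_n>0$ and $t_n\|a_n+b_n\|\le2^{-n}$.

The limit $k=\lim k_n$ belongs to $K$, and $0\le\mu_n(k)\le1/n+2^{1-n}$. If $\mu\in K^+$ and $\mu(k)=0$, then $\mu(a_n)=\mu(b_n)=0$ for all $n$. Proposition 4.4 applies with $A=0$.

*Case 2: $K$ has an interior point $k$ in $Z_0$, and (H) fails.* Take $B$, $\sigma$, $\beta$ and $w$ from Proposition 4.5. Write $X=X_2\times\mathbb R^2$ and define
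$$f(v,x_1,x_2)=-x_1,\qquad g(v,x_1,x_2)=x_1k+h_w(x_2).$$
We have $\sigma(w(t))=0$ and $\sigma(-w(t))\ge0$. Also $\sigma\le\beta\rho$ on $Z_0$, by (3) and the Hahn–Banach theorem. Hence
$$x_1\le\sigma(g(v,x_1,x_2))\le\beta\rho(g(v,x_1,x_2)),$$
so the origin is a calm minimizer. A point $z\in Z_0$ belongs to $-K$ exactly when $\sigma(z)\le0$. Thus decreasing $x_1$ by $\max\{\sigma(g),0\}$ restores feasibility, and (5) holds.

If (a) held with $\lambda=1$, the directions $(0,\pm1,0)$ would give $\mu(k)=1$, and so $\mu|_{Z_0}\in B$. By (14) and Lemma 4.2, inequality (1) would then fail in the direction $(0,0,1)$.

*Case 3: $Z/Z_0$ does not have the Schur property.* There is a bounded sequence $(z_n)$ with $\operatorname{dist}(z_n,Z_0)=1$ and $\eta(z_n)\to0$ for all $\eta\in Z_0^\perp$. Choose $\mu_n\in Z_0^\perp$ with $\|\mu_n\|=\mu_n(z_n)=1$.

The space $Y=\operatorname{span}\{z_n\}$ is separable, so there are sequences $(a_j),(b_j)\subset K$ with
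$$\operatorname{dist}(y,Z_0)=\inf_j\|y-a_j+b_j\|\qquad(y\in Y).$$
Put $k=\sum_jt_j(a_j+b_j)$, with $t_j>0$ small enough for convergence. Then $\mu_n(k)=0$.

If $\mu\in K^+$ and $\mu(k)=0$, then $\mu$ vanishes at all $a_j$ and $b_j$. Therefore $|\mu(y)|\le\|\mu\|\operatorname{dist}(y,Z_0)$ on $Y$. By the Hahn–Banach theorem, $\mu|_Y$ extends to an element of $Z_0^\perp$, whence $\mu(z_n)\to0$. Proposition 4.4 applies with $A=0$.

*Case 4: $X$ and $Z/Z_0$ are both infinite-dimensional.* Choose inductively $z_n$ with $\|z_n\|\le2$ at distance $1$ from $Z_0+\operatorname{span}\{z_j:j<n\}$. Let $\mu_n$ vanish on this subspace and satisfy $\|\mu_n\|=\mu_n(z_n)=1$.

Write $X=X_1\times\mathbb R$, and take a biorthogonal sequence $(v_n,v_n^*)$ in $X_1\times X_1^*$ with $\|v_n^*\|=1$. Define
$$Av=\sum_n2^{-n}v_n^*(v)z_n.$$
Then $\|\mu_n\circ A\|\le2^{2-n}$. Since $Av_n=2^{-n}z_n$, the equality $\mu\circ A=0$ forces $\mu(z_n)=0$ for all $n$. Proposition 4.4 applies with $k=0$. ∎

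For equations, we can also decide when the multipliers admit a uniform bound.

**Corollary 4.6.** *Let $K=\{0\}$ and $1\le\dim X<\infty$.*

1. *Statement (i) holds if and only if $Z$ has the Schur property.*
2. *If $Z$ has the $c$-Schur property and $\varepsilon>0$, then at every calm minimizer with constant $L$, rule (b) holds with $\lambda\in\Lambda$ and $\|\mu\|\le(1+\varepsilon)cL$.*
3. *If $Z$ has the $c$-Schur property for no $c$, there is no constant $b$ such that (b) always holds with $\lambda\in\Lambda$ and $\|\mu\|\le bL$.*

*Proof.* Here (H) is trivial. The first assertion follows from (iii) ⇒ (i) and Case 3, which needs only one variable. The second follows from Theorem 3.1 with $E=X$, Theorem 3.2(ii), and (8).

For the third, fix $0<\gamma<1/6$. Normalizing a subsequence of a sequence that violates (6) with $c=1/\gamma$, we obtain unit vectors $z_n$ with $\limsup|\mu(z_n)|<\gamma$ whenever $\|\mu\|\le1$. Choose $\mu_n$ with $\|\mu_n\|=\mu_n(z_n)=1$. After passing to a subsequence, $|\mu_n(z_{n+1})|\le\gamma$. The polygonal path through $(z_n)$ then satisfies
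$$\|w(n+\theta)\|\ge\max\{1-\theta-\gamma,\ 2\theta-1\}\ge1/6.$$
Take $f=-x$ and $g=h_w^+(x)$, where $x$ is one coordinate of $X$. The origin is calm with constant $6$, whereas Lemma 4.2 shows that every multiplier has norm at least $1/\gamma$. ∎

**Remark 4.7.** If $K$ has nonempty weak interior, then $Z_0=Z$ and $K^+$ is finite-dimensional [13, Theorem 3.1], so (iii) holds for every $X$.

For a mixed system, let $K=K_1\times\{0\}\subset Z_1\times Z_2$, where $K_1\ne Z_1$ has nonempty interior, and let $2\le\dim X<\infty$. Then (iii) says that $K_1^+$ has a norm compact base and $Z_2$ has the Schur property. This covers finitely many inequalities together with an equation in $\ell^1$.

## 5. An Asymptotic Multiplier Rule

The two Schur cones in Example 3.3 violate (H), so exact multipliers may fail to exist for them. Nevertheless, an approximate rule holds, with all subdifferentials still evaluated at $\bar x$.

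We say that the *asymptotic rule* holds for $(X,K)$ if the following is true. For every problem $(P)$ with locally Lipschitz data, every calm minimizer $\bar x$ with constant $L$, every finite-dimensional subspace $E\subset X$ and every $\varepsilon>0$, there are $\lambda\in\Lambda$, $\mu\in K^+$ and $x^*\in X^*$ such that
$$x^*\in\partial(\lambda\circ f+\mu\circ g)(\bar x)+N(S,\bar x),\qquad\|x^*|_E\|\le\varepsilon,\qquad|\mu(g(\bar x))|\le\varepsilon.\tag{19}$$
It holds *with bound $c$* if one can also require $\|\mu\|\le cL$.

**Theorem 5.1.** *Let $X\ne\{0\}$, and give $Z\times Z$ the maximum norm.*

1. *If $K$ is a Schur cone, the asymptotic rule holds for $(X,K)$. If $K$ is a $c$-Schur cone, it holds with bound $c$.*
2. *The asymptotic rule holds for $(X,K\times K)$ if and only if $K$ is a Schur cone. It holds with bound $c$ if and only if $K$ is a $c$-Schur cone.*

*Proof.* Take $\lambda$, $a$, $T_n$ and $\mu_n$ from Theorem 3.1. Apply Theorem 3.2(i) to the maps
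$$E\times\mathbb R\ni(u,s)\mapsto T_nu+s\,g(\bar x).$$
By (9), the relevant limit is $\xi=(-a,0)$. We obtain $\mu\in K^+$ with $|\mu(g(\bar x))|\le\varepsilon$ such that a subsequence of $(\mu\circ T_n)$ converges to some $b$ with $\|a+b\|\le\varepsilon$. In the $c$-Schur case, $\|\mu\|\le cL$.

By (10), $a+b\le\mathcal L^\circ_{\lambda,\mu}(\bar x;\cdot)$ on $E$. The Hahn–Banach theorem extends $a+b$ to some $x^*\in\partial\mathcal L_{\lambda,\mu}(\bar x)$, and (8) gives (19). This proves the first assertion.

The distance from $(z,z')$ to $-(K\times K)$ is $\max\{\rho(z),\rho(z')\}$. Testing with functionals $(\mu,0)$ and $(0,\mu)$ shows that $K\times K$ inherits either property of Definition 2.2 from $K$. This gives sufficiency in the second assertion.

Conversely, suppose that $K$ is not a Schur cone (respectively, not a $c$-Schur cone). Passing to a subsequence and rescaling, we find a bounded sequence with $\rho(z_n)\ge1$ and
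$$\limsup_n\mu(z_n)\le\gamma\|\mu\|\qquad(\mu\in K^+),$$
where $\gamma=0$ (respectively, $0\le\gamma<1/c$).

Let $w_1$ be the polygonal path through $z_1,z_1,z_2,z_2,\dots$, and put $w(t)=(w_1(t),w_1(t+1))$. For every $t$, at least one component of $w(t)$ is a term of $(z_n)$. On $X=X_1\times\mathbb R$, take $S=X$, $f(v,x)=-x$ and $g(v,x)=h_w^+(x)$. The origin is then calm with constant $1$.

The dual norm of $\mu=(\mu^1,\mu^2)\in K^+\times K^+$ is $\|\mu^1\|+\|\mu^2\|$. By Lemma 4.2, every $x^*\in\partial(f+\mu\circ g)(0)$ satisfies
$$x^*(0,1)\le-1+\gamma\|\mu\|.$$
The right side equals $-1$ in the first case. In the second case it is at most $-1+\gamma c<0$ whenever $\|\mu\|\le c$. Thus (19) fails for $E=\{0\}\times\mathbb R$ and small $\varepsilon$. ∎

## 6. Concluding Remarks

For Lipschitz data, Clarke derivatives and $\dim X\ge2$, Theorem 4.1 identifies exactly which constraint cones guarantee multipliers at calm minimizers. It requires no interiority, separability or reflexivity assumption. With finitely many variables, these cones include some whose duals are not locally compact. The reason is that a multiplier can be constructed by Theorem 3.2 instead of being extracted as a limit. For countable systems of inequalities defining a Lipschitz map into $\ell^1$, Example 3.3 and Theorem 5.1 give the asymptotic rule with $\|\mu\|\le L$ on every Banach decision space.

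Two questions are not settled here. First, the counterexamples also exclude (2) for any subdifferential contained in Clarke's, but we do not know whether the positive result for Schur spaces holds with the limiting subdifferential. Second, the example in Case 4 is calm but need not satisfy (5). For infinite-dimensional $X$, Theorem 4.1 therefore does not characterize the cones for the smaller class of problems with an error bound.

## References

[1] M. Bachir, G. Lancien: On the composition of differentiable functions, *Canad. Math. Bull.* 46 (2003) 481–494.

[2] J. M. Borwein, M. Fabian, J. Vanderwerff: Locally Lipschitz functions and bornological derivatives, arXiv:math/9302211 (1993).

[3] A. Brunel, L. Sucheston: On B-convex Banach spaces, *Math. Systems Theory* 7 (1974) 294–299.

[4] J. V. Burke: Calmness and exact penalization, *SIAM J. Control Optim.* 29 (1991) 493–497.

[5] F. H. Clarke: *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

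[6] B. El Abdouni, L. Thibault: Lagrange multipliers for Pareto nonsmooth programming problems in Banach spaces, *Optimization* 26 (1992) 277–285.

[7] B. M. Glover: Locally compactly Lipschitzian mappings in infinite dimensional programming, *Bull. Austral. Math. Soc.* 47 (1993) 395–406.

[8] E. Hernández, L. Rodríguez-Marín, M. Sama: Scalar multiplier rules in set-valued optimization, *Comput. Math. Appl.* 57 (2009) 1286–1293.

[9] R. C. James: Weakly compact sets, *Trans. Amer. Math. Soc.* 113 (1964) 129–140.

[10] A. Jourani, L. Thibault: The approximate subdifferential of composite functions, *Bull. Austral. Math. Soc.* 47 (1993) 443–455.

[11] O. F. K. Kalenda: Quantitative Schur property and measures of weak non-compactness, arXiv:2505.12893 (2025).

[12] O. F. K. Kalenda, J. Spurný: On a difference between quantitative weak sequential completeness and the quantitative Schur property, *Proc. Amer. Math. Soc.* 140 (2012) 3435–3444.

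[13] A. A. Khan, M. Sama: A multiplier rule for stable problems in vector optimization, *J. Convex Anal.* 19 (2012) 525–539.

[14] W. Mao, J. J. Ye: Directional optimality conditions for optimization problems in Asplund spaces, arXiv:2608.26328 (2026).

[15] B. S. Mordukhovich: *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin (2006).

[16] B. S. Mordukhovich, T. T. A. Nghia: Nonsmooth cone-constrained optimization with applications to semi-infinite programming, *Math. Oper. Res.* 39 (2014) 301–324.

[17] S. Simons: A convergence theorem with boundary, *Pacific J. Math.* 40 (1972) 703–708.

[18] L. Thibault: Subdifferentials of compactly Lipschitzian vector-valued functions, *Ann. Mat. Pura Appl.* 125 (1980) 157–192.

[19] J. Warga: Derivate containers, inverse functions, and controllability, in: *Calculus of Variations and Control Theory*, D. L. Russell (ed.), Academic Press, New York (1976) 13–46.

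[20] X. Y. Zheng, K. F. Ng: The Lagrange multiplier rule for multifunctions in Banach spaces, *SIAM J. Optim.* 17 (2006) 1154–1175.
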